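# Scaled Gradient Descent Fine-Tunes Convexified ReLU Networks Without Isometry or Incoherence Assumptions

Claude

*Autonomous unpublished manuscript*

## Abstract

Zhang and Pilanci (2024) give a linear rate for preconditioned LoRA on the convex reformulation of a two-layer ReLU network. They assume planted labels, restricted isometry for every activation pattern, and incoherence between patterns. We show that the last two hypotheses are incompatible on the full set of patterns whenever the input dimension is $d\ge2$, and we prove a theorem that needs none of the three.

For any $n$ unit inputs in general position, any labels and any LoRA rank, the same iteration shrinks the residual by a factor $\varepsilon$ in $O((n^2/d)\log(1/\varepsilon))$ steps. For $d\ge4$ this holds with high probability over a random initialization, provided the damping or the initial scale exceeds an explicit threshold. The rate depends neither on the condition number of the data nor on the distances between inputs, and the factor $n^2/d$ is tight. The proof rests on an exact identity for the second moment of the chambers of a hyperplane arrangement.

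## 1. Introduction

Low-Rank Adaptation (LoRA; Hu et al., 2021) trains a correction $AB^\top$ of small rank $r$ on top of a frozen weight matrix. Zhang and Pilanci (2024) proposed multiplying the gradient of each factor by the inverse Gram matrix of the other, a method known as scaled gradient descent (scaled GD). Their main convergence theorem concerns the following model.

Let $X\in\mathbb R^{n\times d}$ hold the inputs and $Y\in\mathbb R^{n\times c}$ the labels. Let $D_1,\dots,D_P$ be all the distinct activation patterns $\mathrm{diag}(\mathbb 1\{Xu\ge0\})$, $u\in\mathbb R^d$. Given frozen weights $W_i$, LoRA on the convexified network solves

$$
\min_{A^i\in\mathbb R^{d\times r},\ B^i\in\mathbb R^{c\times r}}\ \frac12\Big\|\sum_{i=1}^P D_iX\big(W_i+A^iB^{i\top}\big)-Y\Big\|_F^2 . \tag{1}
$$

Write $R_t$ for the residual in (1) at step $t$, and put $G_t^i=X^\top D_iR_t$. Scaled GD with damping $\delta\ge0$ is

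$$
\begin{aligned}
A_{t+1}^i&=A_t^i-\eta\,G_t^iB_t^i\,(B_t^{i\top}B_t^i+\delta I)^{-1},\\
B_{t+1}^i&=B_t^i-\eta\,G_t^{i\top}A_t^i\,(A_t^{i\top}A_t^i+\delta I)^{-1}.
\end{aligned}\tag{2}
$$

Zhang and Pilanci analyze $\delta=0$ and implement $\delta>0$. Their Theorem 7.4 is meant to show that the rate of (2) is insensitive to the conditioning of $X$. However, it requires each $D_iX$ to be almost an isometry, which already forces $X$ to be well conditioned. Later analyses of (1), for alternating updates, keep an isometry requirement (Yu et al., 2025; Liu et al., 2026).

We prove that insensitivity to conditioning holds for (1) and (2) without this requirement. For unit inputs in general position, Theorem 5.2 gives

$$
\|R_t\|_F\le\Big(1-\frac{d-1}{30\,n^2}\Big)^t\|R_0\|_F
$$

at its largest step size. It covers arbitrary labels and every rank, both for the damped method from the usual LoRA initialization and for the undamped method. We also prove a matching lower bound, and we give versions for degenerate data and for polynomially many patterns.

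Section 3 explains why isometry arguments fail and what replaces them. Section 4 states the arrangement identity, and Section 5 contains the convergence results. Earlier work is discussed in Section 6. Longer proofs are in the appendices.

## 2. Notation

Throughout, $n\ge d\ge2$ and $1\le r\le\min(c,d)$. The rows of $X$ are $x_1^\top,\dots,x_n^\top$. We write $\|\cdot\|$ for the Euclidean or operator norm, $\langle\cdot,\cdot\rangle$ for the Frobenius inner product, and $\kappa(\cdot)$ for the condition number. Set

$$
C_i=D_iX,\qquad \widetilde Y=Y-\sum_iC_iW_i,\qquad K=\sum_iC_iC_i^\top,\qquad \Lambda=P\|X\|^2 .
$$

Thus $K\preceq\Lambda I$. For a factor $F$ with $r$ columns, define

$$
s(F)=\sqrt{\sigma_r(F)^2+\delta},\qquad \Phi(F)=F(F^\top F+\delta I)^{-1},\qquad \Pi(F)=\Phi(F)F^\top .
$$

Then $0\preceq\Pi(F)\preceq I$. Finally, let $N_j=2\sum_{l=0}^{j-1}\binom{n-1}{l}$.

## 3. Theoretical Insights

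Activation patterns overlap heavily, and this rules out the earlier hypotheses. A restricted isometry property (RIP) of any rank for $C_i$, with constant $\delta_*<1$, can be tested on rank-one matrices. It therefore implies

$$
(1-\delta_*)I\preceq X^\top D_iX\preceq(1+\delta_*)I. \tag{3}
$$

**Proposition 3.1.** *If $d\ge2$ and (3) holds for all patterns, then*

$$
\kappa(X)^2\le\frac{1+\delta_*}{1-\delta_*}\qquad\text{and}\qquad\max_{i\ne j}\|X^\top D_iD_jX\|\ge\frac{1-\delta_*}{2}.
$$

*Proof.* By (3), $X$ has rank $d\ge2$. So there are $u,v$, orthogonal to no nonzero row, such that $u,-u,v$ give three distinct patterns $D_1,D_2,D_3$. Since $(D_1+D_2)X=X$, adding (3) for $i=1,2$ gives the first claim. The second follows from $X^\top D_3X=X^\top D_3D_1X+X^\top D_3D_2X$. ∎

Zhang and Pilanci require $\delta_*\le0.01$ and $\|X^\top D_iD_jX\|\le0.12/(7P(P+1))$ for $i\ne j$. On the full set of patterns, no data matrix with $d\ge2$ meets both conditions. A selected list of nearly disjoint patterns can meet them, but that is a different problem, which we do not treat. Moreover, (3) alone fails when the inputs have a bias coordinate, because one pattern is then zero.

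To see what is actually needed, multiply the two updates in (2). Dropping the block index,

$$
A_{t+1}B_{t+1}^\top=A_tB_t^\top-\eta\,\Pi(A_t)G_t-\eta\,G_t\Pi(B_t)+Z_t,\qquad Z_t=\eta^2G_t\Phi(B_t)\Phi(A_t)^\top G_t. \tag{4}
$$

Hence $R_{t+1}=(I-\eta\mathcal H_t)R_t+\sum_iC_iZ_t^i$, where

$$
\mathcal H_tR=\sum_i\Big(C_i\Pi(A_t^i)C_i^\top R+C_iC_i^\top R\,\Pi(B_t^i)\Big). \tag{5}
$$

The operator $\mathcal H_t$ is positive semidefinite on $\mathbb R^{n\times c}$. For isotropic random factors, the mean of $\mathcal H_0$ is a multiple of $R\mapsto KR$. The relevant quantity is therefore $\kappa(K)$.

Here the overlap helps. If two patterns differ only at sample $k$, their gradients differ by $\pm x_k$ times the $k$th row of the residual, so that row is visible in isolation. Problem (1) gives each pattern the same weight, however thin its chamber is. The strength of this effect should thus depend on counting and not on angles.

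## 4. An Identity for Hyperplane Arrangements

**Assumption 4.1.** The rows of $X$ have unit norm, and any $d$ of them are linearly independent.

Dividing each sample $(x_k,y_k)$ by $\|x_k\|$ changes neither the patterns nor the set of zero-loss solutions. The independence condition holds almost surely for data with a joint density. It allows $\kappa(X)$ to be arbitrarily large and the inputs to be arbitrarily close together.

Let $\mathcal Z\subseteq\{\pm1\}^n$ be the set of *chambers*, meaning the vectors $\mathrm{sign}(Xu)$ with no zero entry. For each $S\subseteq[n]$ of size $d-1$, choose $u_S\neq0$ orthogonal to the rows in $S$. Put $\chi_S=\mathrm{sign}(Xu_S)$, which vanishes exactly on $S$.

**Theorem 4.2.** *Under Assumption 4.1,*

$$
\sum_{z\in\mathcal Z}zz^\top=2\sum_{|S|=d-1}\chi_S\chi_S^\top+N_{d-1}I. \tag{6}
$$

*Moreover, $P\in\{N_d,N_d+1\}$ and*

$$
\frac{\Lambda}{\Gamma}\,I\preceq K\preceq\Lambda I,\qquad\text{where}\quad\Gamma=\frac{5n\|X\|^2}{d-1}\le\frac{5n^2}{d-1}. \tag{7}
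$$

*Proof.* See Appendix A. ∎

## 5. Convergence Theory

### 5.1. Main Result

We use one initialization for each version of (2). Both leave the pretrained predictions unchanged, so $R_0=-\widetilde Y$.

**Definition 5.1 (Initializations).** Fix $\alpha>0$.

- **Standard**, for $0<\delta\le\alpha$. All entries of all $A_0^i$ are independent $\mathcal N(0,\alpha/d)$, and $B_0^i=0$. Set $\tau=\delta$.
- **Cancelling**, for $\delta=0$. Split the patterns into complementary pairs $\{D,I-D\}$, plus the singleton $\{I\}$ if it is left over. Arrange these sets into groups of two or three. For each group, independently draw uniformly random $U\in\mathbb R^{d\times r}$ and $V\in\mathbb R^{c\times r}$ with orthonormal columns. Every pattern in the $j$th set of the group receives $A_0=\sqrt\alpha\,U$ and $B_0=w_j\sqrt\alpha\,V$, where $w=(1,-1)$ or $(1,1,-2)$. Set $\tau=\alpha$.

In the second case the outputs cancel because the patterns in each set sum to $I$. Define

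$$
\theta=\frac{\mathbb E\,\mathrm{tr}\,\Pi(A_0^i)}{d}+\frac{\mathbb E\,\mathrm{tr}\,\Pi(B_0^i)}{c}.
$$

The cancelling initialization has $\theta=r/d+r/c$. The standard one has $r/(4d)\le\theta\le r/d$ (Appendix B.3).

**Theorem 5.2.** *Let Assumption 4.1 hold, let $\Gamma$ be as in (7), and use either initialization. With probability at least $1-2nc\exp\big(-rP/(1000n^2)\big)$, the following holds for all labels and frozen weights such that*

$$
\tau\ \ge\ 128000\,\frac{n^{7/2}\,\|\widetilde Y\|_F}{r^2P}. \tag{8}
$$

*For every step size $\eta=h/(\theta\Lambda)$ with $0<h\le2/3$, iteration (2) is well defined, and its factors converge to a zero-loss solution of (1). With $q=1-h/(4\Gamma)$,*

$$
\|R_t\|_F\le q^t\|R_0\|_F,\qquad
\max_i\big\|A_t^iB_t^{i\top}-A_\infty^iB_\infty^{i\top}\big\|_F\le\frac{12\,\Gamma}{\theta P\|X\|}\,q^t\|R_0\|_F. \tag{9}
$$

*Proof.* See Appendix B. ∎

For $d\ge4$ we have $P\ge2\binom n3$, so the failure probability is at most $2nc\,e^{-\Omega(rn)}$. In general $P\ge2\binom{n}{d-1}$, so for $n\ge2d$ the threshold (8) decays exponentially in $d$. For $d\le3$ or small $n$ the probability bound may be empty. Theorem 5.5(c) covers those cases at a slower rate.

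The theorem gives convergence to *a* global minimizer, because planted adapters are not identifiable in (1). If $P>nc$ and $M^1,\dots,M^P$ are nonzero adapters, the matrices $C_iM^i$ are linearly dependent. The $M^i$ can then be rescaled without changing the labels.

The proof works in the regime where each $\Pi(A_t^i)$ and $\Pi(B_t^i)$ changes little. We make no claim below the threshold (8), or for spectral initialization.

A change of coordinates improves the rate further.

**Corollary 5.3.** *Under Assumption 4.1, there are an invertible $Q$ and a positive diagonal $E$ such that Theorem 5.2 applies to the data $(EXQ,E\widetilde Y)$ with $\Gamma\le10(n/d)^2$. The resulting factors $(QA_\infty^i,B_\infty^i)$ have zero loss in the original problem.*

*Proof.* Forster (2002) proves that any $n\ge d$ vectors in general position in $\mathbb R^d$ have an invertible linear image whose normalizations $x_k'$ satisfy $\sum_kx_k'x_k'^\top=(n/d)I$. This gives $X'=EXQ$ with unit rows and $\|X'\|^2=n/d$. The patterns of $X'$ and $X$ coincide, and they commute with $E$. ∎

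When $n=O(d)$, the reweighted residual therefore contracts at a dimension-free rate for every such data set.

### 5.2. Sharpness

**Theorem 5.4.** *For all $n\ge d\ge2$ there is an $X$ satisfying Assumption 4.1 with $\kappa(K)\ge n^2/(2d)$ and with the following properties.*

*(a) On the event of Theorem 5.2, there is a nonzero $\widetilde Y$ satisfying (8) such that $\|R_t\|_F\ge\frac12\|R_0\|_F$ whenever $0<h\le2/3$ and $t\le n^2/(3hd)$.*

*(b) Let $\delta=0$, and let $\mathcal H$ be the operator (5) at any factors of full column rank. For every $\eta>0$,*

$$
\|I-\eta\mathcal H\|\ge1-4\Big(1+\frac cr\Big)\frac{d}{n^2}.
$$

*Proof.* See Appendix C. ∎

At a zero-loss point, $I-\eta\mathcal H$ is the linearized residual update. So when $c/r$ is bounded, no minimizer and no constant step size offers a worst-case local rate of better order.

### 5.3. Fewer Patterns and Degenerate Data

Problem (1) can also be posed for any list of $P$ patterns, with repetitions allowed. Suppose that every $p+1$ rows of $X$ are independent, where $1\le p\le d-1$. A *random pattern of order $p$* is drawn as follows.

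1. Choose a uniformly random $S\subseteq[n]$ of size $p$.
2. Draw a standard Gaussian $u$ in the subspace orthogonal to the rows in $S$.
3. Use the entries $\mathbb 1\{x_k^\top u>0\}$ outside $S$ and independent fair bits on $S$.

Almost surely, a small perturbation of $u$ realizes this pattern.

**Theorem 5.5.** *Let the rows of $X$ be unit vectors, any two of which are linearly independent. Take $B_0^i=0$, $0<\delta\le\alpha$, and $\eta=h/(\theta\Lambda)$ with $0<h\le2/3$. If*

$$
\delta\ge\frac{80\,\Gamma^2\|\widetilde Y\|_F}{\theta^2P\|X\|},
$$

*then the factors converge and (9) holds in each of the following settings.*

*(a) Every $p+1$ rows are independent, and the list consists of $P\ge256\frac{n^2d}{rp}\log\frac{2nc}{\zeta}$ independent random patterns of order $p$. The initialization is standard and $\Gamma=4n\|X\|^2/p$. The conclusion holds with probability at least $1-\zeta$.*

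*(b) The list consists of $2n$ explicit patterns, the $A_0^i$ are explicit, $\theta=1$ and $\Gamma=4n\|X\|^2$.*

*(c) The list consists of all patterns, the $A_0^i$ are explicit, $\theta=1$ and $\Gamma=2n^4P$.*

*Proof.* See Appendix D. ∎

Parts (a) and (b) take a polynomial number of arithmetic operations. The list in (b) is optimal within a factor of two, in the following sense: with fewer than $n$ patterns, $\kappa(K)$ has no bound in terms of $n$ and $d$ (Appendix C).

## 6. Literature Review

### 6.1. Scaled GD and LoRA

The preconditioner goes back to Mishra et al. (2012). Tong et al. (2021) proved local rates that do not depend on the conditioning of the target matrix. Zhang and Pilanci (2024) adapted that proof to (1).

The closest later results are those of Yu et al. (2025) and Liu et al. (2026). They study alternating updates on (1) without spectral initialization, but assume RIP for every $D_iX$. By Proposition 3.1, their dependence on the RIP constant includes a dependence on $\kappa(X)$.

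Other advances concern matrix factorization (Jia et al., 2023), matrix sensing (Xu et al., 2023; Li and Huang, 2026), and planted low-rank shifts with random inputs (Zhang et al., 2025). They do not cover (1) with arbitrary data and labels.

### 6.2. Kernel Analyses

Controlling a tangent kernel along a short trajectory is a standard technique (Du et al., 2019; Chizat et al., 2019; Oymak and Soltanolkotabi, 2020). Appendix B adapts it to (2). The same literature is the source of cancelling initializations, of the use of matrix Chernoff bounds, and of the idea of isolating a sample by crossing its hyperplane. Jang et al. (2024) study the LoRA landscape in a kernel regime.

For Gaussian weights, eigenvalue bounds on arbitrary data degrade as two inputs approach each other (Oymak and Soltanolkotabi, 2020; Karhadkar et al., 2024; Becchetti et al., 2026). This is unavoidable there, since a Gaussian gate separates inputs at angle $\phi$ with probability $\phi/\pi$. The bound (7) has no such dependence.

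### 6.3. Hyperplane Arrangements

The convex reformulation is due to Pilanci and Ergen (2020), and its unconstrained form to Mishkin et al. (2022). The counting principle in Lemma A.1 is classical (Cover, 1965; Zaslavsky, 1975). We are not aware of an earlier statement of (6) or (7).

Wang et al. (2024) sample gates orthogonal to subsets of the data. Theorem 5.5(a) uses this idea and adds random bits on the chosen subset, which are what yield the eigenvalue bound.

## 7. Conclusion

Scaled GD solves the convexified ReLU fine-tuning problem at a rate that does not depend on the conditioning of the data. No isometry, incoherence or planted model is required. The insensitivity comes from the combinatorics of the activation patterns, and the preconditioned iteration inherits it at every rank. Two questions remain open: whether the threshold (8) can be removed, and what the right rate is in Theorem 5.5(c).

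## Appendix A. Proof of Theorem 4.2

### A.1. Counting Lemmas

**Lemma A.1.** *Let $\Omega$ be an open convex subset of a finite-dimensional real vector space, and let $\ell_1,\dots,\ell_m$ be linear forms. Call $S\subseteq[m]$ feasible if the forms in $S$ have a common zero in $\Omega$. Suppose the forms in every feasible set are linearly independent. Then the number of vectors in $\{\pm1\}^m$ attained by $(\mathrm{sign}\,\ell_j)_j$ on $\Omega$ equals the number of feasible sets.*

*Proof.* We induct on $m$. For $m=0$, both counts are $1$ if $\Omega\ne\emptyset$ and $0$ otherwise.

Let $\Omega'=\Omega\cap\ker\ell_m$. If $\Omega'$ is empty, adding $\ell_m$ changes neither count. Otherwise $\ell_m\neq0$, and a cell of the first $m-1$ forms splits in two exactly when it meets $\Omega'$. The number of cells therefore grows by the number of cells in $\Omega'$.

The hypothesis passes to $\Omega'\subseteq\ker\ell_m$. By induction, the increase equals the number of sets feasible for $\Omega'$. These correspond to the sets that contain $m$ and are feasible for $\Omega$. ∎

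**Lemma A.2.** $\ (d-1)N_d\le nN_{d-1}<2(d-1)N_d$.

*Proof.* The first inequality follows from

$$
N_d-N_{d-1}=2\binom{n-1}{d-1}=\frac{n-d+1}{d-1}\cdot2\binom{n-1}{d-2}\le\frac{n-d+1}{d-1}N_{d-1}.
$$

For the second, sum $\binom{n-1}{j-1}=\frac{j}{n-j}\binom{n-1}{j}\le\frac{d-1}{n-d+1}\binom{n-1}{j}$ over $1\le j\le d-1$. This gives $(n-d+1)N_{d-1}<(d-1)N_d$. Now add $(d-1)N_{d-1}\le(d-1)N_d$. ∎

### A.2. The Identity

We apply Lemma A.1 to forms $u\mapsto x_j^\top u$ on open cones that omit the origin. Feasible sets then have at most $d-1$ elements, so their forms are independent.

*Diagonal entries.* Take $\Omega=\{u:x_k^\top u>0\}$ and the other $n-1$ forms. Every set of size at most $d-1$ is feasible. So $\Omega$ contains $N_d/2$ chambers, and $|\mathcal Z|=N_d$. The $(k,k)$ entry of (6) reads $N_d=2\binom{n-1}{d-1}+N_{d-1}$, which is true.

*Off-diagonal entries.* Fix $k\ne l$ and $a,b\in\{\pm1\}$. Take

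$$
\Omega=\{u:\ a\,x_k^\top u>0,\ \ b\,x_l^\top u>0\}
$$

and the other $n-2$ forms. For $S\subseteq[n]\setminus\{k,l\}$ there are two cases.

- If $|S|\le d-2$, the rows in $S\cup\{k,l\}$ are independent. So $S$ is feasible for all four choices of $(a,b)$.
- If $|S|=d-1$, the common zero set is the line $\mathbb Ru_S$. So $S$ is feasible exactly for the two choices $(a,b)=\pm(\chi_S(k),\chi_S(l))$.

By Lemma A.1, the number of chambers with $(z_k,z_l)=(a,b)$ equals the number of feasible sets. Multiply by $ab$ and sum over $(a,b)$. The sets of the first kind cancel, leaving

$$
\sum_{z\in\mathcal Z}z_kz_l=2\sum_{|S|=d-1}\chi_S(k)\chi_S(l).
$$

Sets containing $k$ or $l$ contribute zero on the right. This proves (6).

### A.3. The Eigenvalue Bound

Each chamber gives a pattern $D_z=(I+\mathrm{diag}\,z)/2$. If $u\ne0$, the rows orthogonal to $u$ are independent, so a small perturbation makes their products with $u$ positive. The pattern of $u$ is therefore some $D_z$. The vector $u=0$ gives $I$. Since $N_d\ge4$,

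$$
N_d\le P\le N_d+1\le\tfrac54N_d.
$$

Expand $\sum_zD_zXX^\top D_z$. The terms linear in $z$ cancel because $\mathcal Z=-\mathcal Z$. The quadratic term is a quarter of the entrywise product of $XX^\top$ and $\sum_zzz^\top$. Put $\Sigma_S=\mathrm{diag}\,\chi_S$. Since the rows have unit norm, (6) gives

$$
4\sum_{z\in\mathcal Z}D_zXX^\top D_z=N_dXX^\top+2\sum_{|S|=d-1}\Sigma_SXX^\top\Sigma_S+N_{d-1}I. \tag{10}
$$

All terms on the right are positive semidefinite. By Lemma A.2,

$$
\lambda_{\min}(K)\ge\frac{N_{d-1}}4\ge\frac{(d-1)N_d}{4n}\ge\frac{(d-1)P}{5n}=\frac\Lambda\Gamma .
$$

Finally, $\|X\|^2\le\|X\|_F^2=n$. ∎

## Appendix B. Proof of Theorem 5.2

### B.1. Deterministic Lemmas

**Lemma B.1.** *Suppose $s(F)>0$ and $\|F'-F\|\le\epsilon\,s(F)$ with $\epsilon<1$. Then $s(F')>0$ and*

$$
\|\Phi(F')\|\le\frac1{(1-\epsilon)s(F)},\qquad\|\Pi(F')-\Pi(F)\|\le\epsilon .
$$

*Proof.* Stack $F$ above $\sqrt\delta I_r$ to form $\widehat F$, so that $\sigma_r(\widehat F)=s(F)$. Weyl's inequality gives $s(F')\ge(1-\epsilon)s(F)$. The matrix $\Phi(F')$ is a block of the transposed pseudoinverse of $\widehat F'$, which proves the first bound.

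The matrices $\Pi(F)$ and $\Pi(F')$ are corresponding blocks of the orthogonal projectors $Q,Q'$ onto the ranges of $\widehat F,\widehat F'$. These projectors have equal rank, so

$$
\|Q-Q'\|=\|(I-Q')Q\|=\|(I-Q')(\widehat F-\widehat F')\widehat F^{+}\|\le\epsilon .\qquad∎
$$

**Lemma B.2 (Contraction).** *Consider any list of $P$ patterns, and let $\Gamma\ge1$ and $0<\theta\le2$. Suppose $s(A_0^i)s(B_0^i)\ge\tau>0$ for all $i$, and*

$$
\frac{\theta\Lambda}{2\Gamma}I\preceq\mathcal H_0\preceq2\theta\Lambda I,\qquad
\tau\ge\frac{80\,\Gamma^2\|R_0\|_F}{\theta^2P\|X\|}.
$$

*Let $\eta=h/(\theta\Lambda)$ with $0<h\le2/3$. Then (2) is well defined, the factors converge, (9) holds, and*

$$
R_{t+1}=(I-\eta\mathcal H_0)R_t+E_t,\qquad\|E_t\|_F\le\frac h{4\Gamma}\|R_t\|_F. \tag{11}
$$

*Proof.* Put

$$
\epsilon=\frac\theta{16\Gamma}\le\frac18,\qquad
\nu=\frac{\eta\|X\|\|R_0\|_F}{\tau}\le\frac{h\theta}{80\Gamma^2}=\frac{h\epsilon}{5\Gamma}.
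$$

We prove by induction that, for every block,

$$
\|R_t\|_F\le q^t\|R_0\|_F,\qquad\|A_t-A_0\|\le\epsilon\,s(A_0),\qquad\|B_t-B_0\|\le\epsilon\,s(B_0). \tag{12}
$$

This is clear at $t=0$. Assume it up to time $t$. By Lemma B.1, the next step is defined.

*Factors.* We have $\|G_j\|_F\le\|X\|\|R_j\|_F$. So for $j\le t$,

$$
\|A_{j+1}-A_j\|\le\frac{8\eta\|X\|\|R_j\|_F}{7s(B_0)}\le\frac87\,\nu q^js(A_0). \tag{13}
$$

Since $\sum_{j\ge0}q^j=4\Gamma/h$, these increments total at most $\frac{32}{35}\epsilon\,s(A_0)$. The same argument applies to $B$. This gives the factor bounds at time $t+1$.

*Residual.* By (4) and (5), the error in (11) is

$$
E_t=-\eta(\mathcal H_t-\mathcal H_0)R_t+\sum_iC_iZ_t^i .
$$

Lemma B.1 gives $\eta\|\mathcal H_t-\mathcal H_0\|\le2\epsilon\eta\Lambda=h/(8\Gamma)$. It also gives

$$
\|Z_t^i\|_F\le\frac{64}{49}\,\frac{\eta^2\|X\|^2\|R_t\|_F^2}{\tau}\le2\nu\eta\|X\|\|R_t\|_F .
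$$

Therefore

$$
\Big\|\sum_iC_iZ_t^i\Big\|_F\le2\nu\eta\Lambda\|R_t\|_F\le\frac{h^2}{40\Gamma^2}\|R_t\|_F\le\frac h{8\Gamma}\|R_t\|_F ,
$$

which proves (11) at time $t$.

The spectrum of $\eta\mathcal H_0$ lies in $[h/(2\Gamma),4/3]$, and $h/(2\Gamma)\le1/3$. Hence $\|I-\eta\mathcal H_0\|\le1-h/(2\Gamma)$. With (11), this gives $\|R_{t+1}\|_F\le q\|R_t\|_F$ and completes the induction.

*Limit.* By (13) and its analogue for $B$, the factors converge. By (4), each product $A_t^iB_t^{i\top}$ changes in one step by at most

$$
(2+2\nu)\eta\|X\|\|R_t\|_F\le3\eta\|X\|q^t\|R_0\|_F
$$

in Frobenius norm. Summing from $t$ onward gives the second bound in (9). ∎

### B.2. The Initial Kernel

We use the following case of the matrix Chernoff inequality (Tropp, 2012, Theorem 1.1). Take independent positive semidefinite $N\times N$ matrices of norm at most $L$ whose means sum to $I$. Their sum $M$ satisfies

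$$
\Pr[\lambda_{\min}(M)\le\tfrac12]\le N(2/e)^{1/(2L)},\qquad\Pr[\lambda_{\max}(M)\ge2]\le N(e/4)^{1/L}.
$$

Each bound is at most $Ne^{-1/(8L)}$.

**Lemma B.3.** *Let the patterns be fixed, or random and independent of the initial factors. Suppose the triples $(D_i,A_0^i,B_0^i)$ fall into independent groups of size at most $m$. Suppose also that*

$$
\mathbb E\,\Pi(A_0^i)=\theta_AI,\qquad\mathbb E\,\Pi(B_0^i)=\theta_BI,\qquad\bar K:=\mathbb EK\succeq\frac\Lambda\Gamma I,
$$

*with $\theta=\theta_A+\theta_B>0$. Then, with probability at least $1-2nc\exp(-\theta P/(16m\Gamma))$,*

$$
\tfrac12\theta\langle R,\bar KR\rangle\le\langle R,\mathcal H_0R\rangle\le2\theta\langle R,\bar KR\rangle\qquad\text{for all }R. \tag{14}
$$

*Proof.* The mean of $\mathcal H_0$ is the operator $\mathcal M:R\mapsto\theta\bar KR$. Each block contributes to (5) a positive semidefinite operator of norm at most $2\|X\|^2$. So each group contributes to $\mathcal M^{-1/2}\mathcal H_0\mathcal M^{-1/2}$ an operator of norm at most

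$$
L=\frac{2m\|X\|^2\Gamma}{\theta\Lambda}=\frac{2m\Gamma}{\theta P}.
$$

Apply the Chernoff inequality with $N=nc$. ∎

### B.3. Combining the Lemmas

By rotational invariance, both initializations have means of the form required in Lemma B.3. Theorem 4.2 supplies the lower bound on $\bar K=K$.

*Standard initialization.* Let $\mu_1,\dots,\mu_r$ be the eigenvalues of $A_0^\top A_0$. Then $d\theta=\mathbb E\sum_j\mu_j/(\mu_j+\delta)\le r$. The Gaussian moments are

$$
\mathbb E\sum_j\mu_j=r\alpha,\qquad\mathbb E\sum_j\mu_j^2=\frac{r(d+r+1)}{d}\alpha^2\le3r\alpha^2 .
$$

By Cauchy–Schwarz and $\delta\le\alpha$,

$$
r^2\alpha^2\le d\theta\cdot\mathbb E\sum_j\mu_j(\mu_j+\delta)\le4r\alpha^2d\theta .
$$

Thus $\theta\ge r/(4d)$ and $\Gamma/\theta\le40n\|X\|^2/r$. Here $m=1$, so $16m\Gamma/\theta\le640n^2/r$.

*Cancelling initialization.* Now $\theta\ge r/d$, so $\Gamma/\theta\le10n\|X\|^2/r$. Here $m=6$, so $16m\Gamma/\theta\le960n^2/r$.

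In both cases (14) holds with the probability claimed in Theorem 5.2, and this event does not involve the labels. Together with (7), it gives the spectral hypothesis of Lemma B.2. Both initializations satisfy $s(A_0^i)s(B_0^i)\ge\tau$. Finally,

$$
\frac{80\,\Gamma^2}{\theta^2\|X\|}\le128000\,\frac{n^2\|X\|^3}{r^2}\le128000\,\frac{n^{7/2}}{r^2},
$$

so (8) gives the remaining hypothesis. Lemma B.2 proves the theorem. ∎

## Appendix C. Proof of Theorem 5.4

*The data.* For $\xi>0$, let $x_k$ be the normalization of $(1,\xi k,\xi k^2,\dots,\xi k^{d-1})$. Assumption 4.1 holds by the Vandermonde determinant. The vectors $\mathrm{sign}(Xu)$ are the sign sequences on $1,\dots,n$ of polynomials of degree less than $d$, so they do not depend on $\xi$. The all-positive vector is a chamber. Hence $P=N_d$, and the left side of (10) is $4K$.

We may take $\chi_S(k)=\mathrm{sign}\prod_{j\in S}(j-k)$. Let $\rho_k=(-1)^k$. If $k$ is the $m$th smallest index outside $S$, then $\rho_k\chi_S(k)=(-1)^m$. Thus $|\rho^\top\chi_S|\le1$, and also $|\rho^\top\mathbf 1|\le1$.

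As $\xi\to0$, we have $XX^\top\to\mathbf 1\mathbf 1^\top$ and $\Lambda\to nN_d$. By (10), the bound $2\binom n{d-1}\le N_d$, and Lemma A.2,

$$
\lim_{\xi\to0}4\rho^\top K\rho\le N_d+2\binom n{d-1}+nN_{d-1}<2dN_d .
$$

Since $\|\rho\|^2=n$, we can fix $\xi>0$ so small that

$$
\lambda_{\min}(K)\le\frac{d}{2n^2}\Lambda,\qquad\|X\|^2\ge\frac n2. \tag{15}
$$

The first term in (10) gives $\lambda_{\max}(K)\ge\Lambda/4$. So $\kappa(K)\ge n^2/(2d)$.

*Part (a).* Choose $\widetilde Y\ne0$ with columns in the bottom eigenspace of $K$, small enough to satisfy (8). By (14) and (15),

$$
\eta\langle R_0,\mathcal H_0R_0\rangle\le\frac{hd}{n^2}\|R_0\|_F^2,\qquad\frac h{4\Gamma}\le\frac{hd}{10n^2}.
$$

For integers $t\ge0$ and $x\in[0,2]$ we have $(1-x)^t\ge1-tx$. Hence $(I-\eta\mathcal H_0)^t\succeq I-t\eta\mathcal H_0$. Unroll (11), using $\|I-\eta\mathcal H_0\|\le1$ and $\|R_j\|_F\le\|R_0\|_F$. This gives

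$$
\langle R_0,R_t\rangle\ge\Big(1-\frac{11}{10}\cdot\frac{thd}{n^2}\Big)\|R_0\|_F^2 .
$$

The factor in parentheses exceeds $1/2$ when $t\le n^2/(3hd)$.

*Part (b).* Let $v\in\mathbb R^n$ be a unit vector, and put $g_i=C_i^\top v$. Since $\mathrm{tr}\,\Pi(B^i)=r$,

$$
\frac1c\sum_{j=1}^c\big\langle ve_j^\top,\mathcal H(ve_j^\top)\big\rangle=\sum_i\Big(g_i^\top\Pi(A^i)g_i+\frac rc\|g_i\|^2\Big).
$$

The right side lies between $\frac rc\,v^\top Kv$ and $(1+\frac rc)\,v^\top Kv$. Taking $v$ to be the extreme eigenvectors of $K$ gives

$$
\frac{\lambda_{\min}(\mathcal H)}{\lambda_{\max}(\mathcal H)}\le\Big(1+\frac cr\Big)\frac{2d}{n^2}.
$$

If $\eta>2/\lambda_{\max}(\mathcal H)$, then $\|I-\eta\mathcal H\|>1$. Otherwise $\|I-\eta\mathcal H\|\ge1-2\lambda_{\min}(\mathcal H)/\lambda_{\max}(\mathcal H)$. ∎

The same data justify the remark after Theorem 5.5. For each of the finitely many lists of fewer than $n$ patterns, $K$ tends to the singular matrix $\sum_i(D_i\mathbf 1)(D_i\mathbf 1)^\top$ as $\xi\to0$. On the other hand, $\lambda_{\max}(K)\ge1$ unless $K=0$.

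## Appendix D. Proof of Theorem 5.5

In each case $s(A_0^i)s(B_0^i)\ge\delta$ and $R_0=-\widetilde Y$. It suffices to verify the spectral hypothesis of Lemma B.2.

*Part (a).* Fix $v\in\mathbb R^n$, and let $D$ be a random pattern of order $p$. Given $S$ and $u$, the vector $X^\top Dv$ is a constant plus $\sum_{k\in S}b_kv_kx_k$, where the $b_k$ are independent fair bits. Its conditional second moment is at least its total variance, which is $\frac14\sum_{k\in S}v_k^2$. Averaging over $S$ gives

$$
\mathbb EK\succeq\frac{Pp}{4n}I=\frac\Lambda\Gamma I .
$$

Apply Lemma B.3 with $m=1$. Since $\theta\ge r/(4d)$, the failure probability is at most $2nc\exp(-rpP/(256n^2d))\le\zeta$.

*Pairs of patterns.* For each $k$, choose $u_k$ orthogonal to $x_k$ and to no other row. For small $\xi>0$, the vectors $u_k\pm\xi x_k$ give two patterns $D_{k,\pm}$ that differ only in entry $k$.

Suppose both receive $A_0=\sqrt\alpha\,U$, where $U$ has orthonormal columns and first column $a$. Since $\delta\le\alpha$, we have $\Pi(A_0)\succeq\frac12aa^\top$. The two blocks therefore contribute at least

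$$
\frac12\sum_\pm\|a^\top X^\top D_{k,\pm}R\|^2\ \ge\ \frac14(a^\top x_k)^2\,\|e_k^\top R\|^2 \tag{16}
$$

to $\langle R,\mathcal H_0R\rangle$. Also $\mathcal H_0\preceq\Lambda I$, because $B_0^i=0$.

*Part (b).* List all $n$ pairs, and use $a=x_k$ for the $k$th pair. Summing (16) over $k$ gives $\mathcal H_0\succeq\frac14I=\frac{\Lambda}{2\Gamma}I$.

*Part (c).* Following Bang (1951), choose signs $\sigma_k$ that maximize the norm of $w=\sum_k\sigma_kx_k$. Flipping one sign cannot increase this norm, so $\sigma_kx_k^\top w\ge1$ for all $k$. Since $\|w\|\le n$, the unit vector $a=w/\|w\|$ satisfies $|a^\top x_k|\ge1/n$.

Use this $a$ in every block. Applying (16) to a row of $R$ of largest norm gives

$$
\mathcal H_0\succeq\frac1{4n^3}I\succeq\frac\Lambda{2\Gamma}I .\qquad∎
$$
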